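# The Variance of the Integrated Squared Error and Its Lower Bounds: Histogram Smoothing and the Mean–Variance Frontier of Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Published simulations show that spline smoothing of a histogram lowers the mean of the integrated squared error (ISE) and raises its standard deviation. We ask how small the variance of the ISE can be for any estimator. We prove a finite-sample information inequality for this variance and draw three conclusions.

First, for non-random equal bins, no area-preserving smoother, linear or not, has a smaller ISE variance than the histogram. This holds in a local asymptotic minimax sense around every positive continuous density on $[0,1]$.

Second, consider a periodic Sobolev class of smoothness $s>1/2$ and estimators whose maximal mean ISE is at most $r$. For $r$ between a multiple of the minimax rate and a small constant, the least maximal variance of the ISE has order $n^{-2}r^{-1/(2s)}$.

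Third, on shrinking neighbourhoods of the uniform density in this class, we find the exact asymptotic mean–variance frontier at every level above Pinsker's constant. It is the value of a convex variational problem, and its behaviour at large levels is explicit.

## 1. Background and purpose

The histospline of Boneva, Kendall and Stefanov (1971) and Schoenberg (1973) replaces a histogram by a smooth curve with the same area over every bin. Lii and Rosenblatt (1975) studied a related estimator, and Minnotte (1998) obtained rates for splines of higher order. The paper [S] identified the first two constructions and computed the constants in their mean ISE (MISE).

The simulations in [S] also show something that the MISE cannot explain. At every sample size tried, the ISE of the histospline had a smaller mean and a larger standard deviation than that of the histogram. A user has only one sample, so both quantities matter. Could a better smoother avoid the increase? More generally, must an accurate estimator have a variable error?

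Earlier work treats neighbouring questions.

- Limit laws for quadratic errors are known for particular estimators (Bickel and Rosenblatt, 1973; Lii, 1978; Hall, 1984).
- Low (1995) and Derumigny and Schmidt-Hieber (2023) bound the variance of an arbitrary *estimator* in terms of its bias.
- Lower bounds for confidence balls (Li, 1989; Cai and Low, 2006) limit how well the loss can be bounded by a function of the *data*.

The variance of the ISE measures something different: how far the loss is from a function of the unknown *density*. The Cramér–Rao inequality does not apply directly, since the ISE is not a statistic. Some assumption is also needed, since a constant estimator has ISE variance zero. We know of no earlier lower bound on this variance for arbitrary density estimators of given accuracy.

Our starting point is that the ISE is affine in the density, apart from a non-random term. We combine this with the second-order scores of Bhattacharyya (1946) and with integration by parts against a prior, as in the van Trees inequality (Gill and Levit, 1995).

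Section 2 gives the setting, Section 3 the theorems and Section 4 the proofs. Section 5 compares our constants with the simulations in [S], and Section 6 concludes.

## 2. Setting

Let $X_1,\dots,X_n$ be independent with density $f$. An estimator $\hat f$ is any $L^2$-valued statistic, possibly randomized. We write $\mathrm{ISE}=\|\hat f-f\|_2^2$ and $\mathrm{MISE}=E_f\,\mathrm{ISE}$. The variance of a variable that is not square integrable is $+\infty$.

### 2.1. Histograms and histosplines

Divide $[0,1]$ into $k$ bins $B_j$ of width $h=1/k$, with counts $\nu_j$. An estimator is *area-preserving* if $\int_{B_j}\hat f=\nu_j/n$ for every $j$.

For odd $m$, the *histospline of order $m$* is the area-preserving periodic spline of degree $m-1$ with simple knots at the bin edges. The histogram is the case $m=1$. The case $m=3$ is the estimator of [S] with periodic end conditions. Put

$$W_m(\omega)=\frac{\sum_{j\in\mathbb Z}(\omega+2\pi j)^{-2m}\,\sum_{j\in\mathbb Z}(\omega+2\pi j)^{-2}}{\{\sum_{j\in\mathbb Z}(\omega+2\pi j)^{-m-1}\}^2},\qquad c_m=\frac1{2\pi}\int_0^{2\pi}W_m^2, \tag{2.1}$$

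with $W_m(0)=1$.

### 2.2. Sobolev classes and the frontier

Let $e_{2j-1}=\sqrt2\cos2\pi jx$ and $e_{2j}=\sqrt2\sin2\pi jx$. Put $a_i=(2\pi\lceil i/2\rceil)^{2s}$, so that $(\pi i)^{2s}\le a_i\le(\pi(i+1))^{2s}$.

For fixed $s>1/2$ and $Q>0$, let $\mathcal F(s,Q)$ be the set of densities $1+\sum\theta_ie_i$ with $\sum a_i\theta_i^2\le Q$. These densities are uniformly bounded. The *mean–variance frontier* of a class $\mathcal F$ is

$$v_n(r;\mathcal F)=\inf\Big\{\sup_{f\in\mathcal F}\mathrm{Var}_f(\mathrm{ISE}):\ \sup_{f\in\mathcal F}\mathrm{MISE}\le r\Big\},$$

where the infimum is over all estimators. Finally, put

$$N=\Big(\frac{nQ}{\pi^{2s}}\Big)^{1/(2s+1)},\qquad P_s=(2s+1)^{1/(2s+1)}\Big(\frac s{s+1}\Big)^{2s/(2s+1)}.$$

The quantity $P_sN/n$ is the asymptotic minimax MISE of Pinsker (1980) and Efroimovich and Pinsker (1982).

## 3. Theorems

### 3.1. An information inequality for the loss

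Here the sample space is any finite measure space. Let $\varphi_1,\dots,\varphi_D$ be bounded functions with integral zero, and let $f_\theta=f_0+\sum\theta_i\varphi_i$ for a density $f_0$. Let $\Omega\subset\mathbb R^D$ be bounded, open and convex, with $\inf_xf_\theta(x)>0$ for each $\theta\in\Omega$. Write $J(\theta)=(\int\varphi_i\varphi_j/f_\theta)_{i,j}$.

Consider a loss of the form

$$L_\theta=c(\theta)+A-2\theta^\top T, \tag{3.1}$$

where $c$ is non-random and $A,T$ are statistics. The ISE has this form, with $T_i=\int(\hat f-f_0)\varphi_i$. Put $\mu(\theta)=E_\theta T$ and $M=(\partial_j\mu_i)_{i,j}$.

**Theorem 1 (information inequality).** Suppose that $E_\theta L_\theta^2<\infty$ on $\Omega$. Let $w\in C^1(\bar\Omega)$ be a probability density, positive on $\Omega$ and zero on its boundary. Let $C(\theta)$ be a symmetric matrix with entries in $C^1(\bar\Omega)$, and put $u_i=w^{-1}\sum_j\partial_j(wC_{ij})$. Then

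$$\int\mathrm{Var}_\theta(L_\theta)\,w\ \ge\ \frac{4\{\int\mathrm{tr}(CM)\,w\}^2}{\int\{n\,u^\top Ju+2n(n-1)\,\mathrm{tr}(CJCJ)\}\,w},$$

provided that the denominator is positive and finite.

Thus an estimator whose mean responds to the density must have a variable loss. The test error of a learning rule also has the form (3.1), which gives the following.

**Corollary 1 (overfitting forces a variable test error).** Let the data take $k\ge2$ values with probabilities $p_j$ and counts $\nu_j$. Let a rule trained on the data incur a square-integrable loss $\ell_j$ at the value $j$. Put $L=\sum p_j\ell_j$, and let $\Delta(p)=E_p\sum(p_j-\nu_j/n)\ell_j$ be the expected gap between test and training error. If $w$ is the Dirichlet$(2,\dots,2)$ density, then

$$\int\mathrm{Var}_p(L)\,w\ \ge\ \frac{n\,(\int\Delta\,w)^2}{2(k-1)(n+2k-1)}.$$

### 3.2. Optimality of the histogram among area-preserving estimators

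**Theorem 2.** Let $f_0$ be a positive continuous density on $[0,1]$. Suppose that $h\to0$, $\varepsilon_n\to0$ and $nh\varepsilon_n^2\to\infty$. Let $\mathcal N_n$ be the set of densities $f$ such that $f-f_0$ is constant on each bin and $\|f-f_0\|_\infty\le\varepsilon_n$.

(a) Every sequence of area-preserving estimators satisfies
$$\liminf_{n\to\infty}\ n^2h\sup_{f\in\mathcal N_n}\mathrm{Var}_f(\mathrm{ISE})\ \ge\ 2\int f_0^2.$$

(b) For the histogram, $n^2h\,\mathrm{Var}_f(\mathrm{ISE})\to2\int f_0^2$ uniformly on $\mathcal N_n$.

(c) Suppose also that $f_0$ has a $C^3$ periodic extension and that $nh^7\to0$. For the histospline of odd order $m\ge3$,
$$n^2h\,\mathrm{Var}_{f_0}(\mathrm{ISE})\to2c_m\int f_0^2.$$
Here $c_m>1$, and $c_3=(9+74\sqrt3)/100$.

### 3.3. Accuracy forces variability

The next result uses a cube of densities, as Assouad's lemma does. It needs no assumption on the form of the estimator.

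**Theorem 3.** In the setting of Section 3.1, let the $\varphi_i$ be orthonormal, and let $f_\theta\ge1/\kappa$ for all $\theta\in[-\tau,\tau]^D$. If $\mathrm{MISE}\le D\tau^2/(4\pi^2)$ throughout this cube, then

$$\sup_{\theta\in[-\tau,\tau]^D}\mathrm{Var}_\theta(\mathrm{ISE})\ \ge\ \frac{D}{3\kappa^2n^2}.$$

**Corollary 2 (order of the frontier).** There are positive constants $C_0,C_1,C_2,r_0$, depending only on $s$ and $Q$, such that

$$C_1n^{-2}r^{-1/(2s)}\le v_n(r;\mathcal F(s,Q))\le C_2n^{-2}r^{-1/(2s)}$$

for $C_0n^{-2s/(2s+1)}\le r\le r_0$. The lower bound holds for all $0<r\le r_0$.

For $s=3$, the histospline of order 3 with $h\asymp n^{-1/7}$ has maximal MISE $O(n^{-6/7})$ and maximal ISE variance $O(n^{-13/7})$. It therefore attains the order of the frontier.

In particular, for every rate-optimal estimator on $\mathcal F(s,Q)$, the ratio of the maximal standard deviation of the ISE to the maximal MISE is at least a constant times $n^{-1/(4s+2)}$. For $s=3$ this is $n^{-1/14}$.

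### 3.4. The exact frontier

For an integer $K\ge1$, put $\delta=K^{-1/2}$ and $x_j=j\delta$, $1\le j\le K$. For $z\in\mathbb R^K$ write $\langle z\rangle=\delta\sum z_j$. Operations inside the brackets are coordinatewise. Let

$$\mathcal T_K=\{t\in[0,\infty)^K:\langle x^{2s}t\rangle\le1\}.$$

Call a pair $\Phi\in C^1(\mathcal T_K)$, $\lambda\in C(\mathcal T_K;\mathbb R^K)$ *feasible at level $\rho$* if

$$\langle t(1-\lambda)^2+\lambda^2\rangle\le\Phi(t)\le\rho\qquad(t\in\mathcal T_K). \tag{3.2}$$

With $q_j=1-\delta^{-1}\partial\Phi/\partial t_j$, define

$$\mathcal V(t)=\langle4t(\lambda-q)^2+2(2\lambda-q)^2\rangle,\qquad V(\rho)=\sup_K\ \inf_{(\Phi,\lambda)}\ \max_{t\in\mathcal T_K}\mathcal V(t). \tag{3.3}$$

The infimum is over pairs feasible at level $\rho$. In the proof, $t_j$ is the signal-to-noise ratio in a block of frequencies, $\lambda_j$ is a shrinkage factor, and $\Phi$ is the normalized MISE.

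**Theorem 4 (exact frontier).** Let $\eta_n\to0$ and $\eta_n\sqrt n/N\to\infty$; for example, $\eta_n=1/\log n$. Put $\mathcal F_n=\{f\in\mathcal F(s,Q):\|f-1\|_\infty\le\eta_n\}$. For every $\rho>P_s$,

$$\lim_{n\to\infty}\frac{n^2}N\,v_n\Big(\frac{\rho N}n;\mathcal F_n\Big)=V(\rho).$$

On $(P_s,\infty)$ the function $V$ is finite, positive, convex and non-increasing. Moreover,

$$V(\rho)\sim\frac{16s^2}{(2s+1)(4s+1)}\,\rho^{-1/(2s)}\qquad(\rho\to\infty). \tag{3.4}$$

The upper bounds use the following moment estimates.

**Lemma.** Let $\varphi_1,\dots,\varphi_D$ be orthonormal, not necessarily of integral zero, with $\sum\varphi_i^2\le2D$ and $D\le n$. Put $Y=n^{-1}\sum_l\varphi(X_l)$, $Z=\sqrt n(Y-EY)$ and $\Sigma=\mathrm{Cov}(Z)$. Let $B$ be symmetric, and suppose that $f\le c$, $\|B\|\le c$ and $|\beta|^2\le cD$. Then $\Xi=Z^\top BZ+\beta^\top Z$ satisfies

$$\mathrm{Var}\,\Xi=2\,\mathrm{tr}(B\Sigma B\Sigma)+\beta^\top\Sigma\beta+O(D\sqrt{D/n}),\qquad E(\Xi-E\Xi)^4=O(D^2),$$

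with constants depending only on $c$.

## 4. Proofs

### 4.1. Proof of Theorem 1

The ratios $f_\theta/f_{\theta'}$ are bounded, so square integrability does not depend on $\theta$. Taking $D+1$ affinely independent values of $\theta$ shows that $A$ and $T$ are square integrable. The likelihood $p_\theta=\prod_lf_\theta(X_l)$ is a polynomial in $\theta$, so we may differentiate under the integral sign.

The vector $\psi=\varphi/f_\theta$ has mean zero and covariance $J$. Put

$$S_i=\frac{\partial_ip_\theta}{p_\theta}=\sum_l\psi_i(X_l),\qquad H_{ij}=\frac{\partial_i\partial_jp_\theta}{p_\theta}=\sum_{l\ne l'}\psi_i(X_l)\psi_j(X_{l'}).$$

Both are centred, and $S$ is uncorrelated with $H$. For any vector $u$ and symmetric matrix $C$,

$$\mathrm{Var}_\theta\{u^\top S+\mathrm{tr}(CH)\}=n\,u^\top Ju+2n(n-1)\,\mathrm{tr}(CJCJ). \tag{4.1}$$

Let
$$g_i=\mathrm{Cov}_\theta(L_\theta,S_i)=\int(A-2\theta^\top T)\,\partial_ip_\theta,\qquad G_{ij}=\mathrm{Cov}_\theta(L_\theta,H_{ij}).$$
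These are polynomials in $\theta$. Differentiating $g_i$ gives the basic identity

$$\partial_jg_i=G_{ij}-2\,\partial_i\mu_j. \tag{4.2}$$

Multiply by $wC_{ij}$, sum over $i,j$, and integrate by parts. Since $w$ vanishes on the boundary,

$$2\int\mathrm{tr}(CM)\,w=\int\{u^\top g+\mathrm{tr}(CG)\}\,w=\int\mathrm{Cov}_\theta\{L_\theta,\ u^\top S+\mathrm{tr}(CH)\}\,w.$$

The Cauchy–Schwarz inequality and (4.1) complete the proof. ∎

We record some consequences for later use. Suppose that $L_\theta$ is the ISE, the $\varphi_i$ are orthonormal, and $f_\theta\ge1/\kappa$. Then $0\le J\le\kappa I$, so

$$\mathrm{Var}_\theta\{u^\top S+\mathrm{tr}(CH)\}\le n\kappa|u|^2+2n^2\kappa^2\,\mathrm{tr}\,C^2. \tag{4.3}$$

Write $R(\theta)$ for the MISE. Then

$$\partial_iR=2(\theta_i-\mu_i)+g_i,\qquad R\ge\sum_i\Big\{(\mu_i-\theta_i)^2+\frac{(\partial_i\mu_i)^2}{n\kappa}\Big\}. \tag{4.4}$$

The equality follows by differentiation. The inequality follows from Bessel's inequality and $(\partial_i\mu_i)^2=\mathrm{Cov}(T_i,S_i)^2\le n\kappa\,\mathrm{Var}\,T_i$.

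### 4.2. Proof of Corollary 1

Use counting measure, with $\theta=(p_1,\dots,p_{k-1})$ and $T_j=(\ell_k-\ell_j)/2$. Take $C=J^{-1}=\mathrm{diag}(\theta)-\theta\theta^\top$. Then $\mathrm{tr}(CJCJ)=k-1$ and $(CS)_j=\nu_j-np_j$. Hence

$$\mathrm{tr}(CM)=-\tfrac12\sum_{j\le k}\mathrm{Cov}(\ell_j,\nu_j)=n\Delta/2,$$

a form of the covariance formula for optimism (Efron, 2004).

Since $w\propto\prod_{j\le k}p_j$, differentiation gives $u_j=2(1-kp_j)$. Therefore $u^\top Ju=4(\sum_{j\le k}p_j^{-1}-k^2)$. As $\int p_j^{-1}w=2k-1$, we get $\int u^\top Ju\,w=4k(k-1)$. Substitution in Theorem 1 gives the result. ∎

### 4.3. Proof of the Lemma

Let $\xi_l=\varphi(X_l)-EY$. Then $|\xi_l|^2\le8D$ and $\|\Sigma\|\le c$. Write $Z^\top BZ=U_1+U_2$, where

$$U_1=n^{-1}\sum_l\xi_l^\top B\xi_l,\qquad U_2=n^{-1}\sum_{l\ne l'}\xi_l^\top B\xi_{l'}.$$

The term $U_1$ is an average of independent variables of size $O(D)$. Its variance is $O(D^2/n)$ and its fourth central moment is $O(D^4/n^2)$.

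The variables $U_2$ and $\beta^\top Z$ are uncorrelated. Their variances are $2(1-1/n)\,\mathrm{tr}(B\Sigma B\Sigma)$ and $\beta^\top\Sigma\beta$, both $O(D)$. The variance formula follows by the Cauchy–Schwarz inequality.

For a fixed vector $b$ we have $E(b^\top\xi_1)^4=O(D|b|^4)$. Hence $E(\beta^\top Z)^4=O(D^2+D^3/n)$.

Next, $U_2$ is the sum of the martingale differences $d_l=2n^{-1}\xi_l^\top B\sum_{l'<l}\xi_{l'}$, and $E|\sum_{l'<l}\xi_{l'}|^4=O(n^2D^2)$. Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) gives

$$EU_2^4\le C\Big[E\Big\{\sum_lE(d_l^2\mid X_1,\dots,X_{l-1})\Big\}^2+\sum_lEd_l^4\Big]=O(D^2+D^3/n).$$

Since $D\le n$, all three fourth moments are $O(D^2)$. ∎

### 4.4. Proof of Theorem 2

**(a)** We may assume that all the variances are finite. Fix $\ell\ge2$ and form $\lfloor k/\ell\rfloor$ disjoint runs of $\ell$ consecutive bins. For each run, choose an orthonormal basis of the step functions supported on it and having integral zero. Let the $\varphi_i$ be all these functions.

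At any point at most $\ell$ of them are nonzero, and $\sum\varphi_i^2\le k$. Hence $f_\theta\in\mathcal N_n$ for large $n$ whenever all $|\theta_i|\le\tau=\varepsilon_n/\sqrt{\ell k}$.

Area preservation gives $T_i=n^{-1}\sum_l\varphi_i(X_l)-\int f_0\varphi_i$. Thus $M=I$, whatever the smoother. Use the prior

$$w(\theta)=\prod_i\tau^{-1}\cos^2\frac{\pi\theta_i}{2\tau},\qquad\text{for which}\quad\int\frac{(\partial_iw)^2}w=\frac{\pi^2}{\tau^2}. \tag{4.5}$$

Let $b_i$ be the infimum of $f_0-\varepsilon_n$ on the run containing the support of $\varphi_i$. The matrix $J$ is block diagonal, with $J\le\mathrm{diag}(b_i^{-1})$. For $C=\mathrm{diag}(b_i^2)$ we obtain

$$\mathrm{tr}(CJCJ)\le\sum b_i^2,\qquad\int u^\top Ju\,w\le\|f_0\|_\infty\frac{\pi^2}{\tau^2}\sum b_i^2=o(n)\sum b_i^2.$$

By Theorem 1, the average variance is at least $(2-o(1))n^{-2}\sum b_i^2$. Since $\sum b_i^2\sim(1-1/\ell)\,k\int f_0^2$ and $\ell$ is arbitrary, (a) follows.

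**(b)** Apply the Lemma with $\varphi_j=\sqrt k\,1_{B_j}$. Then $n\,\mathrm{ISE}$ equals $|Z|^2$ plus a constant.

Let $F$ be the diagonal matrix of the bin averages of $f$. The matrix $\Sigma$ differs from $F$ by a matrix of rank one and bounded norm. So $\mathrm{tr}\,\Sigma^2\sim k\int f_0^2$ uniformly on $\mathcal N_n$. Since $k/n\to0$, (b) follows.

**(c)** The complex periodic splines of order $m$ are spanned by the constant function and the functions

$$\sum_{j\in\mathbb Z}(l+jk)^{-m}e^{2\pi\mathrm i(l+jk)x},\qquad 1\le l<k.$$

The step functions are the case $m=1$. Functions with different $l$ are orthogonal, whatever their orders.

Area preservation means that the orthogonal projection of the spline on the step functions is the histogram. For odd $m$ this determines each component uniquely, and multiplies its squared norm by $W_m(2\pi l/k)$.

Consequently $f\mapsto E_f\hat f$ is a projector on the spline space, with squared norm at most $\max W_m$. For $m\ge3$, the $L^2$ distance from a periodic $f$ to this space is $O(h^3\|f'''\|_2)$ (Schumaker, 2007, Chapter 8). Hence $\|E_f\hat f-f\|_2=O(h^3\|f'''\|_2)$, and

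$$n\,\mathrm{ISE}=Z^\top BZ+\beta^\top Z+\text{constant},\qquad|\beta|^2=O(nh^6\|f'''\|_2^2). \tag{4.6}$$

Here $B$ is circulant with eigenvalues $W_m(2\pi l/k)$. Under the assumptions of (c), $|\beta|^2=o(k)$.

For each integer $p\ge1$, the function $(2\sin\frac\omega2)^{2p}\sum_j(\omega+2\pi j)^{-2p}$ is a positive trigonometric polynomial. So $W_m$ is analytic, and the entries of $B$ decay exponentially in cyclic distance, uniformly in $k$. It follows that

$$\mathrm{tr}(B\Sigma B\Sigma)=\sum_{i,j}B_{ij}^2F_{ii}F_{jj}+O(1)\sim k\,c_m\int f_0^2.$$

The Lemma gives the stated limit. For $m\ge3$, the Cauchy–Schwarz inequality gives $W_m>1$ on $(0,2\pi)$, so $c_m>1$.

For $m=3$, put $z=2+\cos\omega$. Then $W_3=\frac3{10}(1+9z^{-1}-6z^{-2})$. The means of $z^{-1},z^{-2},z^{-3},z^{-4}$ over a period are $1,\frac23,\frac12,\frac{11}{27}$, each divided by $\sqrt3$. Thus $c_3=(9+74\sqrt3)/100$. ∎

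The same calculation shows that the mean of $W_3$ is $(5\sqrt3+3)/10$, the integrated variance constant of [S].

### 4.5. Proofs of Theorem 3 and Corollary 2

Assume that the variances are finite. Put $r=D\tau^2/(4\pi^2)$ and use the prior (4.5). Integration by parts and (4.4) give

$$\int(D-\mathrm{tr}\,M)\,w=\sum_i\int(\mu_i-\theta_i)\,\partial_iw\le\Big(r\,\frac{D\pi^2}{\tau^2}\Big)^{1/2}=\frac D2.$$

So $\int\mathrm{tr}\,M\,w\ge D/2$. By (4.4) again, $r\ge D/(4n\kappa)$, that is, $\pi^2/\tau^2\le n\kappa$. Theorem 1 with $C=I$, together with (4.3), now yields

$$\int\mathrm{Var}_\theta(\mathrm{ISE})\,w\ge\frac{D^2}{n\kappa D\pi^2/\tau^2+2n^2\kappa^2D}\ge\frac D{3\kappa^2n^2}.$$

This proves Theorem 3.

For the lower bound in Corollary 2, choose $0<Q'\le Q$ with $2Q'\sum a_i^{-1}\le1/4$. Then $\sum a_i\theta_i^2\le Q'$ implies $\|\sum\theta_ie_i\|_\infty\le1/2$.

Let $D$ be the largest integer with $4\pi^2r(2\pi D)^{2s}\le Q'$, and put $\tau^2=4\pi^2r/D$. For small $r$ we have $D\asymp r^{-1/(2s)}$. The cube on $e_1,\dots,e_D$ lies in $\mathcal F(s,Q)$, so Theorem 3 applies with $\kappa=2$.

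For the upper bound, take $\hat f=1+\sum_{i\le D}Y_ie_i$, where $Y_i=n^{-1}\sum_le_i(X_l)$ and $D=\lceil(2Q/r)^{1/(2s)}\rceil$. Its MISE is at most $r/2+2D/n$. For suitable $C_0$ and $r_0$, this is at most $r$, and $D\le n$. Since $n\,\mathrm{ISE}$ equals $|Z|^2$ plus a constant, the Lemma gives $\mathrm{Var}(\mathrm{ISE})=O(D/n^2)$.

Finally, the histospline has MISE $O(k/n+h^6)$ on $\mathcal F(3,Q)$. When $h\asymp n^{-1/7}$, we have $|\beta|^2=O(k)$ in (4.6), and the Lemma gives variance $O(k/n^2)$. ∎

### 4.6. Proof of Theorem 4: properties of $V$

The constraints (3.2) are jointly convex in $(\Phi,\lambda,\rho)$, and $\mathcal V(t)$ is convex in $(\Phi,\lambda)$. Hence $V$ is convex, and it is clearly non-increasing. For scalars $t\ge0$ and $q$,

$$\min_\lambda\{4t(\lambda-q)^2+2(2\lambda-q)^2\}=\frac{2tq^2}{t+2},\quad\text{attained at }\lambda=q\,\frac{t+1}{t+2}. \tag{4.7}$$

Put
$$b_1=\int_0^1(1-x^s)^2dx,\qquad b_2=\int_0^1(1-x^{2s})^2dx,\qquad b_3=\int_0^1x^{2s}(1-x^{2s})\,dx.$$
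The constant in (3.4) is $2b_2$.

**Upper bound for $V$.** For $\zeta>0$ let $y_j=\min\{1,(x_j/\zeta)^s\}$. Take $\Phi=\langle y^2t+(1-y)^2\rangle$, so that $q=1-y^2$, and take $\lambda$ as in (4.7). In each coordinate,

$$t(1-\lambda)^2+\lambda^2=\frac t{1+t}+(1+t)\Big(\lambda-\frac t{1+t}\Big)^2,$$

$$\lambda-\frac t{1+t}=\frac{1+y(1+t)}{2+t}\Big(1-y-\frac t{1+t}\Big).$$

The first identity also holds with $1-y$ in place of $\lambda$. The leading factor in the second lies in $[0,1]$. So the first inequality in (3.2) holds.

Bounding right-endpoint Riemann sums of decreasing functions by integrals gives $\Phi\le\zeta^{-2s}+b_1\zeta$ and $\mathcal V\le2b_2\zeta$. Thus

$$V(\zeta^{-2s}+b_1\zeta)\le2b_2\zeta. \tag{4.8}$$

The minimum of $\zeta^{-2s}+b_1\zeta$ is $P_s$. So $V$ is finite, and hence continuous, on $(P_s,\infty)$. Letting $\zeta\to0$ gives the upper half of (3.4).

**Lower bound for $V$.** Take a pair feasible at level $\rho$ with $\max\mathcal V\le v$. For $0<\sigma\le1$, (4.7) and the Cauchy–Schwarz inequality give

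$$\langle t\,q(\sigma t)\rangle\le\sqrt v\,\langle t^2/2+t/\sigma\rangle^{1/2}.$$

We have $\Phi(0)\ge0$ and $\Phi(t)-\Phi(0)=\int_0^1\langle t\{1-q(\sigma t)\}\rangle\,d\sigma$. Therefore

$$\rho\ge\langle t\rangle-\sqrt v\,\{\langle t^2/2\rangle^{1/2}+2\langle t\rangle^{1/2}\}.$$

Take $t_j$ proportional to $(1-(x_j/\zeta)^{2s})_+$, with $\langle x^{2s}t\rangle=1$, and let $K\to\infty$. With $v=V(\rho)$ we obtain, for every $\zeta>0$,

$$\rho\ge\zeta^{-2s}\Big\{1+\frac{b_2}{b_3}\Big(1-\sqrt{\frac v{2b_2\zeta}}\Big)\Big\}-2\zeta^{-s}\sqrt{v\,(1+b_2/b_3)}.$$

This excludes $v=0$. Choosing $\zeta=v/(2b_2)$ gives $\rho\ge\zeta^{-2s}\{1-O(\zeta^{s+1/2})\}$. By (4.8), $\zeta\to0$ as $\rho\to\infty$. This proves (3.4).

### 4.7. Proof of Theorem 4: the lower bound

Suppose that, along a subsequence, there are estimators with $\mathrm{MISE}\le\rho N/n$ and $\mathrm{Var}(\mathrm{ISE})\le vN/n^2$ on $\mathcal F_n$. We construct feasible pairs from them and deduce that $V(\rho)\le v$.

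**Priors.** Fix $K$ and $0<\alpha<1$. Put $d=\lfloor\alpha\delta N\rfloor$, $N'=d/\delta$ and $I_j=\{i:(j-1)d<i\le jd\}$ for $1\le j\le K$. Consider $f_\theta=1+\sum_{i\le Kd}\theta_ie_i$, and let

$$U(\theta)=\frac n{N'}\sum_jx_j^{2s}\sum_{i\in I_j}\theta_i^2,\qquad\Omega=\{U<1/\alpha\}.$$

For large $n$ we have $a_i\le(\pi x_jN)^{2s}$ on $I_j$, so $\sum a_i\theta_i^2\le\alpha QU$. On $\Omega$ we also have

$$\|f_\theta-1\|_\infty\le\sqrt{2Kd}\,|\theta|=O(N/\sqrt n).$$

Thus $f_\theta\in\mathcal F_n$ on $\Omega$. Relations (4.2)–(4.4) hold there with $\kappa=(1-\eta_n)^{-1}\to1$.

Let $\chi=\chi_0(U)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$. We take $\chi_0=1$ near $[0,1]$ and $\chi_0=0$ near $[1/\alpha,\infty)$.

For $t\in\mathcal T_K$, let the $\theta_i$ be independent centred normal variables, with variance $t_j/n$ for $i\in I_j$. For a function $F$ on $\Omega$, write $\mathbb E_tF$ for the expectation of $\chi F$.

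Under this law, $U$ is a combination of $K$ variables $\chi^2_d/d$ with nonnegative weights of total at most 1. So the region where $\chi$ is not locally equal to 1 has probability $O(e^{-cd})$, uniformly in $t$.

On $\Omega$, the functions $R,\mu_i,\partial_i\mu_i,g_i,G_{ii}$ are bounded by powers of $n$, by (4.3), (4.4) and the assumed bounds on the ISE. The same is then true of $\partial_iR$ and $\partial_ig_i$, and of the first two derivatives of $\chi$.

Write $\simeq$ for equality up to an error smaller than every power of $1/n$, uniformly in $t$. Terms containing a derivative of $\chi$ are of this size. Gaussian integration by parts and the heat equation therefore give

$$\mathbb E_t[\theta_iF]\simeq\frac{t_j}n\,\mathbb E_t[\partial_iF],\qquad\frac\partial{\partial t_j}\mathbb E_tR\simeq\frac1{2n}\sum_{i\in I_j}\mathbb E_t[\partial_i^2R], \tag{4.9}$$

for $i\in I_j$ and $F=g_i$ or $F=\theta_i-\mu_i$.

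**The pair.** Define

$$\Phi(t)=\frac n{N'}\,\mathbb E_tR,\qquad\lambda_j(t)=\frac1d\sum_{i\in I_j}\mathbb E_t[\partial_i\mu_i],\qquad\gamma_j(t)=\frac1{2d}\sum_{i\in I_j}\mathbb E_t[\partial_ig_i].$$

These are Gaussian averages of smooth compactly supported functions, so they are $C^1$ on $\mathcal T_K$.

By (4.4), $\partial_i^2R=2-2\partial_i\mu_i+\partial_ig_i$. Hence (4.9) gives $q\simeq\lambda-\gamma$, and

$$\mathcal V\simeq\mathcal V_0:=\langle4t\gamma^2+2(\lambda+\gamma)^2\rangle.$$

**Feasibility.** For $i\in I_j$, insert in (4.4) the inequality

$$(\theta_i-\mu_i)^2\ge2(1-\lambda_j)\,\theta_i(\theta_i-\mu_i)-(1-\lambda_j)^2\theta_i^2.$$

Apply $\mathbb E_t$, using (4.9) and $\sum_{i\in I_j}\mathbb E_t(\partial_i\mu_i)^2\ge d\lambda_j^2$. This gives, uniformly in $t$,

$$\kappa\,\Phi\ge\langle t(1-\lambda)^2+\lambda^2\rangle-o(1).$$

Also $\Phi\le\rho N/N'$. After adding a constant $o(1)$ to $\Phi$, which does not change $q$, the pair is feasible at level $\rho/\alpha+o(1)$.

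**Variance.** Put

$$\Gamma=\sum_j\sum_{i\in I_j}\{2\gamma_j\theta_iS_i+n^{-1}(\lambda_j+\gamma_j)H_{ii}\}.$$

By (4.9) and (4.2),

$$\sum_{i\in I_j}\mathbb E_t[\theta_ig_i]\simeq\frac{2d\,t_j\gamma_j}n,\qquad\sum_{i\in I_j}\mathbb E_tG_{ii}=2d(\lambda_j+\gamma_j).$$

Together with (4.3), these give

$$\mathbb E_t\,\mathrm{Cov}_\theta(\mathrm{ISE},\Gamma)\simeq\frac{N'}n\,\mathcal V_0,\qquad\mathbb E_t\,\mathrm{Var}_\theta\,\Gamma\le\kappa^2N'\,\mathcal V_0.$$

The Cauchy–Schwarz inequality now yields, uniformly in $t$,

$$\mathcal V_0\le\kappa^2vN/N'+o(1)=v/\alpha+o(1).$$

Since $K$ was arbitrary, $V(\rho')\le v/\alpha$ for every $\rho'>\rho/\alpha$. Letting $\alpha\to1$ and using the continuity of $V$ gives $V(\rho)\le v$.

### 4.8. Proof of Theorem 4: the upper bound

We use blockwise shrinkage and add one term whose squared norm cancels part of the fluctuation of the loss. The device is related to the concentration of penalized losses studied by van de Geer and Wainwright (2017).

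**The estimator.** Fix $P_s<\rho'<\rho$. Choose $\varepsilon>0$ small and $K$ large, so that $\rho'+3\varepsilon+\delta+K^{-s}<\rho$.

Take a nearly optimal pair at level $\rho'$, and add $2\varepsilon$ to its first member. Approximate that member in $C^1$, and the second uniformly, by smooth functions on $\mathbb R^K$. This is possible because $\mathcal T_K$ is a simplex. We obtain a smooth pair such that, on $\mathcal T_K$,

$$\Lambda:=\Phi-\langle t(1-\lambda)^2+\lambda^2\rangle\ge\varepsilon,\qquad\Phi\le\rho'+3\varepsilon,\qquad\mathcal V\le V(\rho')+\varepsilon.$$

Multiply $\lambda$ and $\Lambda$ by a smooth cutoff equal to 1 near $\mathcal T_K$. Choose it so that both become compactly supported and $\Lambda\ge0$ everywhere.

Now let $d=\lceil\delta N\rceil$, $N'=d/\delta$ and $I_j=\{i:jd<i\le(j+1)d\}$ for $0\le j\le K$. Put $Y_i=n^{-1}\sum_le_i(X_l)$ and

$$\hat t_j=\frac nd\sum_{i\in I_j}Y_i^2-1\qquad(1\le j\le K).$$

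For $n>(K+1)d$, define

$$\hat f=1+\sum_{i\in I_0}Y_ie_i+\sum_{j=1}^K\lambda_j(\hat t)\sum_{i\in I_j}Y_ie_i+\Big\{\frac{N'}n\Lambda(\hat t)\Big\}^{1/2}e_n. \tag{4.10}$$

**Its loss.** Let $f=1+\sum\theta_ie_i\in\mathcal F_n$. All estimates below are uniform in $f$. Put $Z_i=\sqrt n(Y_i-\theta_i)$ and

$$t_j=\frac nd\sum_{I_j}\theta_i^2,\qquad y_j=\frac1d\sum_{I_j}Z_i^2,\qquad z_j=\frac{\sqrt n}d\sum_{I_j}\theta_iZ_i.$$

The vectors $t,y,z$ have coordinates $1,\dots,K$, and $y_0$ is kept separately.

Since $a_i\ge(\pi x_jN')^{2s}$ on $I_j$ and $N'\ge N$, we have $t\in\mathcal T_K$. Also $\hat t=t+2z+y-1$. Expanding the ISE gives

$$\frac n{N'}\,\mathrm{ISE}=\delta y_0+F_t(y,z)+\frac n{N'}\sum_{i>(K+1)d}\theta_i^2+o(N^{-1/2}), \tag{4.11}$$

where
$$F_t(y,z)=\langle(1-\lambda)^2t-2\lambda(1-\lambda)z+\lambda^2y\rangle+\Lambda,$$
with $\lambda$ and $\Lambda$ evaluated at $t+2z+y-1$.

The third term in (4.11) is non-random and at most $K^{-s}$. The remainder is the cross term with $\theta_n$. Its bound holds for every sample, because $\Lambda$ is bounded and $|\theta_n|=O(n^{-s})=o(n^{-1/2})$.

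**Linearization.** The point $(y,z)$ lies in the convex set
$$\{y_j\ge0,\ z_j^2\le t_jy_j\ \text{for all }j\}.$$
On this set, a bound on $t+2z+y-1$ implies a bound on $(y,z)$. Outside the supports of $\lambda$ and $\Lambda$, the function $F_t$ is constant. So its first two derivatives are bounded on the set, uniformly in $t\in\mathcal T_K$.

Near $(y,z)=(1,0)$, the definition of $\Lambda$ gives

$$F_t=\Phi(t+2z+y-1)+\langle-2(1-\lambda)z+(2\lambda-1)(y-1)\rangle.$$

Thus $F_t(1,0)=\Phi(t)$, and the linear part of $F_t$ at this point is

$$\langle2(\lambda-q)z+(2\lambda-q)(y-1)\rangle, \tag{4.12}$$

with $\lambda$ and $q$ evaluated at $t$.

Apply the Lemma to $e_1,\dots,e_{(K+1)d}$. We have $\|\Sigma-I\|\le\eta_n+\eta_n^2$, so $Ey_j=1+o(1)$. The fourth-moment bound gives $E|(y-Ey,z)|^4=O(N^{-2})$.

Taylor expansion of $F_t$ at $(Ey,0)$ therefore has a remainder of $L^2$ norm $O(1/N)$. Its linear coefficients differ from those in (4.12) by $o(1)$. The variance formula of the Lemma now gives

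$$\frac nN\,\mathrm{MISE}\le\delta+\Phi(t)+K^{-s}+o(1),\qquad\frac{n^2}N\,\mathrm{Var}(\mathrm{ISE})=2\delta+\mathcal V(t)+o(1).$$

The first expression is below $\rho$ for large $n$. Hence

$$\limsup_{n\to\infty}\frac{n^2}N\,v_n\Big(\frac{\rho N}n;\mathcal F_n\Big)\le V(\rho')+\varepsilon+2\delta.$$

Let $\varepsilon\to0$ and $K\to\infty$, and then $\rho'\uparrow\rho$. With Sections 4.6 and 4.7, this proves Theorem 4. ∎

## 5. Numerical comparison

We ran no new simulations. Table 1 is computed from Tables 2 and 3 of [S].

Its last column gives the limits when both estimators use the non-random bin width that is asymptotically optimal for the histogram, at a smooth, positive, non-uniform periodic density. At that width the integrated variance is two thirds of the histogram's MISE, and the bias of the histospline is negligible. The ratio of means therefore tends to $(5\sqrt3+3)/15$. By Theorem 2, the ratio of standard deviations tends to $\sqrt{c_3}$.

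**Table 1.** Ratio of the histospline to the histogram.

| | $n=100$ | $200$ | $500$ | $1000$ | $5000$ | Limit, non-random width |
|---|---|---|---|---|---|---|
| Mean of ISE | 0.86 | 0.85 | 0.85 | 0.81 | 0.79 | 0.777 |
| Standard deviation of ISE | 1.41 | 1.41 | 1.45 | 1.43 | 1.59 | 1.171 |

The theory agrees with the direction of both effects. It does not account for the full size of the second. The experiment in [S] used cross-validated bin widths and different end conditions, which Theorem 2(c) does not cover.

## 6. Conclusion and discussion

The variance of the ISE obeys an information inequality of its own. Among area-preserving estimators on given equal bins, the histogram attains the resulting local asymptotic bound, so no smoother can improve on it in that sense. Among all estimators on a periodic Sobolev class, accuracy $r$ requires an ISE variance of order at least $n^{-2}r^{-1/(2s)}$. A suitably tuned histospline attains this order for $s=3$. Near the uniform density, the identity behind the inequality determines the asymptotic frontier exactly.

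The results have three limitations. The lower bounds concern averages or maxima over densities, not each individual density. The last term of (4.10) adds error deliberately in order to stabilize the loss, so that estimator shows sharpness and is not a practical recommendation. Finally, we have no closed form for $V(\rho)$ at finite $\rho$, and the exact frontier around a non-uniform density remains open.

## References

[S] *Histogram smoothing by cubic spline functions and its asymptotic properties: theoretical equivalence of the Boneva, Kendall and Stefanov and the Lii and Rosenblatt models* (in Japanese; title translated).

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* 1.

Boneva, L. I., Kendall, D. G. and Stefanov, I. (1971). Spline transformations: three new diagnostic aids for the statistical data-analyst. *J. Roy. Statist. Soc. B* 33.

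Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* 34.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

Efroimovich, S. Yu. and Pinsker, M. S. (1982). Estimation of square-integrable probability density of a random variable. *Probl. Inf. Transm.* 18.

Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. *J. Amer. Statist. Assoc.* 99.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.

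Lii, K.-S. (1978). A global measure of a spline density estimate. *Ann. Statist.* 6.

Lii, K.-S. and Rosenblatt, M. (1975). Asymptotic behavior of a spline estimate of a density function. *Comput. Math. Appl.* 1.

Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* 23.

Minnotte, M. C. (1998). Achieving higher-order convergence rates for density estimation with binned data. *J. Amer. Statist. Assoc.* 93.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.

Schoenberg, I. J. (1973). Splines and histograms. In *Spline Functions and Approximation Theory*. Birkhäuser.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd ed. Cambridge University Press.

van de Geer, S. and Wainwright, M. J. (2017). On concentration for (regularized) empirical risk minimization. *Sankhyā A* 79.
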